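# CROSSED LADDERS AND THE DEPTH OF GRAPH NEURAL NETWORKS WITH GLOBAL FILTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Message passing needs linearly many layers to compute the 1-WL coloring even on paths, and over all graphs global filters are known to save only a factor of two in the worst case. We identify the structure that prevents a larger saving. A *crossed ladder* is a sequence of vertex pairs, each joined completely to the next. On $n$-vertex graphs that exclude a fixed crossed ladder as a minor, $(\log n)^{O(1)}$ layers compute the 1-WL coloring from any input colors, using one Katz filter per layer and unrestricted update functions. The exponent depends on the excluded ladder. This covers forests, series-parallel graphs, and $k$-outerplanar graphs for fixed $k$. Conversely, subdivided crossed ladders with four input colors need more than $n/6$ layers, whichever polynomial filters are used. So on every class closed under minors and edge subdivision, the worst-case depth over colored inputs is either at most polylogarithmic or linear, and one family of graphs decides which.

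## 1 INTRODUCTION

Color refinement (1-WL) describes exactly which vertices a message-passing network can tell apart, and each of its rounds costs the network one layer (Morris et al., 2019; Xu et al., 2019). Graphs with $n$ vertices can need $n-1$ rounds (Kiefer & McKay, 2020), and a path already needs about $n/2$. Morris et al. (2024) ask how large and how deep a network must be to reach this expressive power.

Global filters apply a function of the adjacency matrix in a single layer, and are meant to remove such depth. Anonymous (2027) determined what they achieve over all graphs. If the stable coloring has $m$ classes, polynomial filters lower the worst case from $m-1$ layers to exactly $\lfloor m/2\rfloor$. That paper attributes the remaining layers to *naming*, the nonlinear step that turns filtered values into indicators of classes. It also shows that one layer finishes a path. The saving therefore ranges from nothing to almost everything, and the worst case does not say which to expect on a given family of graphs.

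> *On which graphs do global filters remove the depth of message passing?*

The answer is an excluded minor. The *crossed ladder* $\Lambda_L$ has vertices $x_i^0,x_i^1$ for $0\le i\le L$ and all four edges between consecutive pairs. The difference between the two vertices of a pair cancels exactly on its way to the next pair, so no linear filter carries it forward. We prove that more than polylogarithmic depth requires long chains of such crossings as minors.

### 1.1 Our Results

We use the network model of Anonymous (2027): filters are polynomials in the adjacency matrix, and widths, precision and update functions are unrestricted.

**Theorem (Informal version of Theorem 1).** *Let $\mathcal C$ be a class of graphs closed under minors and edge subdivision, with arbitrary input colors. If $\mathcal C$ omits some crossed ladder, then $(\log n)^{O(1)}$ layers with one Katz filter each compute the 1-WL coloring on $\mathcal C$. Otherwise the worst case is $\Theta(n)$ layers.*

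Every such class with an edge contains all paths, so message passing needs $\Theta(n)$ layers on it. Global filters thus save either a constant factor or all but polylogarithmically many layers. Treewidth two is on the fast side. This includes the outerplanar graphs, and with them most small molecules (Horváth et al., 2010). Planar graphs of treewidth three are on the slow side. Even colored trees need $\Omega(\log n)$ layers (Proposition 3), so the fast side does not have constant depth.

The difficulty in the upper bound is that colors ignore the geometry of the graph. A vertex in a small separator may share its color with vertices anywhere, and the network cannot mark the separator. We therefore follow the refinement inside each region and count the colors that occur on its boundary but not in its interior. A region that has stopped refining can restart only when this count grows (Lemma 1). Where disjoint paths cannot be permuted, one Katz filter passes the count from a region to its subregions (Lemmas 2 and 5). This makes the times of a balanced recursion add instead of multiply (Lemma 4).

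### 1.2 Related Work

**Global filters.** The closest work is Anonymous (2027). We take from it the model, its equivalence with walk refinement, and the use of invariant subspaces for lower bounds. Linear lower bounds are also known for walk refinement on vertex pairs (Lichter et al., 2019) and for spectral invariant networks (Gai et al., 2025). These results concern the worst case over all graphs.

**Iteration numbers on sparse graphs.** Two-dimensional refinement stabilizes in $O(n)$ rounds (Döring & Neuen, 2026). Refinement of sufficiently high dimension identifies graphs of bounded treewidth (Grohe & Verbitsky, 2006) and planar graphs (Grohe & Kiefer, 2021) in $O(\log n)$ rounds. Those proofs fix separators with additional variables, which a network with vertex features does not have.

**Methods.** The convexity argument of Lemma 2 is related to the use of Tutte's spring embedding by Kiefer et al. (2019). Expanding a determinant over disjoint paths, as in Lemma 5, is classical (Curtis et al., 1998; Fomin, 2001). We also use heavy paths (Sleator & Tarjan, 1983), a labeling in the spirit of the splits of Colcombet (2007), and the technique of moving tokens between long disjoint paths (see Fröhlich et al., 2014).

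## 2 PRELIMINARIES AND THE NETWORK MODEL

**Walk refinement.** Let $G$ be a simple graph with $n\ge3$ vertices, adjacency matrix $A$ and maximum degree $\Delta$. Its input colors form a partition $\pi_0$. The *stable coloring* is the output of color refinement from $\pi_0$. For a partition $\pi$, let $\mathbb K^\pi$ be the space of vectors constant on its classes.

*Stage $t$* of walk refinement turns $\pi_t$ into $\pi_{t+1}$. It keeps two vertices together when, for every $l\ge0$ and every class $C\in\pi_t$, they start equally many walks of length $l$ that end in $C$. We write $u\sim_t v$ when $u$ and $v$ share a class of $\pi_t$. The least $t$ with $\pi_t=\pi_{t+1}$ is $\tau(G,\pi_0)$, and this partition is the stable coloring.

**The network model.** A layer applies an arbitrary function to a vertex's features, the multiset of its neighbors' features, and its values under finitely many filters. The filters come from the algebra $\mathcal A$ of polynomials in $A$. The larger algebra $\mathcal D$, generated by $\mathcal A$ and the degree matrix, also contains the normalized filters. The input is the one-hot encoding of $\pi_0$.

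We use three results of Anonymous (2027, Propositions 1 and 2, Theorem 1(a) and Appendix C.5).

- The least depth of a network over $\mathcal A$ whose features induce the stable coloring is $\tau(G,\pi_0)$. One filter $(I-\zeta A)^{-1}$ of Katz (1953) per layer attains it.
- Put $h_C=(I-\zeta A)^{-1}\mathbf 1_C$. For every $\zeta$ outside a finite set, $u\sim_{t+1}v$ holds exactly when $h_C(u)=h_C(v)$ for all $C\in\pi_t$.
- If the current features induce $\pi$, a layer over $\mathcal D$ separates only vertices that some vector of $\mathcal D\,\mathbb K^\pi$ separates.

Fix such a $\zeta>0$ with $\zeta\Delta<1/2$. Then $I-\zeta A$ is positive definite and $h_C=\mathbf 1_C+\zeta Ah_C$. For disjoint sets $C_1,\dots,C_a$ and vertices $x_i\in C_i$,

$$\text{the matrix }\big(h_{C_j}(x_i)\big)_{i,j}\text{ is invertible.}\tag{1}$$

Indeed, it is the identity plus a nonnegative matrix with row sums at most $\zeta\Delta/(1-\zeta\Delta)<1$.

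**Tree decompositions.** The *adhesion set* $X_e$ of an edge $e$ of a tree decomposition is the intersection of the bags at its ends. We need two published theorems.

- Graphs that exclude a fixed planar graph as a minor have bounded treewidth (Robertson & Seymour, 1986).
- A graph of treewidth less than $k$ has a *lean* tree decomposition with bags of size at most $k$ (Thomas, 1990; Bellenbaum & Diestel, 2002). Lean means that if $Z$ and $Z'$ are $j$-element subsets of two bags, then either there are $j$ disjoint $Z$–$Z'$ paths, or some tree edge between the two bags has $|X_e|<j$.

The graph $\Lambda_L$ is planar. To draw it, put the $i$-th pair at $\pm(i+1)$, on the horizontal axis for even $i$ and on the vertical axis for odd $i$, and use straight edges.

## 3 THE DICHOTOMY

**Theorem 1.**

*(a) For every $L\ge1$ there is a constant $p$ such that $\tau(G,\pi_0)=O(\log^p n)$ for all $n$-vertex graphs $G$ with no $\Lambda_L$ minor and all $\pi_0$. The implied constant depends only on $L$.*

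*(b) Subdivide every edge of $\Lambda_L$ once. The resulting graph has $6L+2$ vertices and an input coloring with four colors from which every network over $\mathcal D$ needs at least $L+1$ layers to compute the stable coloring.*

*(c) Let $\mathcal C$ be closed under minors and edge subdivision. Consider the worst-case least depth, over $\mathcal A$ or over $\mathcal D$, on colored graphs from $\mathcal C$ with at most $n$ vertices. It is $\Theta(n)$ if $\mathcal C$ contains every crossed ladder, and at most polylogarithmic otherwise.*

Part (c) follows from (a), (b) and the trivial bound $\tau<n$. Sections 3.1 to 3.4 prove (a), and Section 3.5 proves (b). The first four lemmas hold in every graph.

### 3.1 Regions and Their Free Classes

**Definition 1.** A *region* $R=(U,B)$ consists of disjoint vertex sets, the *interior* $U$ and the *boundary* $B$, such that all neighbors of vertices in $U$ lie in $V(R)=U\cup B$. A class of $\pi_t$ is *free* in $R$ if it meets $B$ and misses $U$. The *corank* $c_t(R)$ is $|B|$ minus the number of free classes. The region is *quiet* at stage $t$ if $\pi_t$ and $\pi_{t+1}$ agree on $V(R)$, and *active* otherwise.

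The corank lies between $0$ and $|B|$. It never increases, because each free class of $\pi_t$ contains a free class of $\pi_{t+1}$.

**Lemma 1.** *If $R$ is quiet at stage $t-1$ and $c_{t+1}(R)=c_t(R)$, then $R$ is quiet at stage $t$.*

*Proof.* Interior vertices $u\sim_t v$ have equally many neighbors in each class of $\pi_{t-1}$. These neighbors lie in $V(R)$, where $\pi_{t-1}$ and $\pi_t$ agree. So they have equally many neighbors in each class of $\pi_t$.

Since the corank does not drop, stage $t$ splits no free class on $B$. For the same reason, every boundary vertex whose $\pi_t$-class is not free remains $\sim_{t+1}$-equivalent to an interior vertex.

Fix $C\in\pi_t$. There is a function $\bar h$ on $V(R)$ that is constant on the classes of $\pi_t$, equals $h_C$ on the free ones, and satisfies

$$\bar h(u)=\mathbf 1_C(u)+\zeta\sum_{w\in N(u)}\bar h(w)\qquad(u\in U).$$

Indeed, by the first paragraph this is one equation for each class meeting $U$, and its right side is a contraction in the maximum norm.

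The difference $d=h_C-\bar h$ vanishes on the free classes. At every other boundary vertex it takes a value that it also takes in $U$. For $u\in U$ we have $|d(u)|\le\zeta\Delta\max|d|$. Hence $d=0$. So every $h_C$ is constant on the classes of $\pi_t$ within $V(R)$. □

A function $f$ on $V(R)$ is *harmonic* if $f(u)=\zeta\sum_{w\in N(u)}f(w)$ for all $u\in U$. Any boundary values have a unique harmonic extension, so harmonic functions form a space of dimension $|B|$. Summing over walks stopped at the boundary gives

$$f(u)=\sum_{x\in B}\omega(u,x)f(x),\qquad \omega\ge0,\qquad\sum_{x\in B}\omega(u,x)\le\zeta\Delta<1.\tag{2}$$

We say that $R$ *controls* a region $R'=(U',B')$ if $U'\subseteq U$, $V(R')\subseteq V(R)$, and every harmonic function on $R'$ extends to one on $R$.

**Lemma 2.** *If $R$ controls $R'$, then $c_{t+1}(R')\le c_t(R)$.*

*Proof.* Let $C_1,\dots,C_a$ be the classes of $\pi_t$ that are free in $R$. The functions $h_{C_i}$ are harmonic on $R$, and by (1) they span a subspace of codimension $c_t(R)$. Restriction to $R'$ is surjective, so their restrictions span a space of dimension $r\ge|B'|-c_t(R)$.

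Give each vertex the position $P(v)=(h_{C_1}(v),\dots,h_{C_a}(v))$. The convex hull of $\{0\}\cup P(B')$ has dimension $r$, so it has at least $r$ nonzero extreme points. Each is the position of a vertex of $B'$. None is the position of a vertex of $U'$, because by (2) such a position is a convex combination with positive weight on $0$. As $P$ is constant on the classes of $\pi_{t+1}$, at least $r$ of these classes are free in $R'$. □

### 3.2 Gluing and Descent

A region has *lag $\mu$ from $t_0$* if any $\mu$ consecutive stages from $t_0$ on include a quiet one. By Lemma 1, its active stages from $t_0$ on then form at most $|B|+1$ intervals, each shorter than $\mu$.

**Lemma 3.** *Let $R=(U,B)$, $R_1=(U_1,B_1)$ and $R_2=(U_2,B_2)$ be regions. Suppose that $V(R)$ is the disjoint union of $U_1$, $U_2$ and a set $X\supseteq B\cup B_1\cup B_2$ of size at most $s$. If $R_1$ and $R_2$ have lag $\mu$ from $t_0$, then $R$ has lag $O_s(\mu)$ from $t_0$.*

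*Proof.* From $t_0$ on, the stages active for $R_1$ or $R_2$ lie in at most $2s+2$ intervals shorter than $\mu$. So any $O_s(\mu)$ consecutive stages contain a run of $3(s(s+1)+1)$ stages quiet for both. During this run the partitions of $U_1$ and of $U_2$ are fixed. Call their classes *cells*.

The class of a vertex $x\in X$, restricted to $V(R)$, consists of at most $s$ vertices of $X$ and at most two cells. It can therefore shrink at most $s+1$ times during the run. Hence the run contains stages $t,t+1,t+2$ at which none of these restricted classes shrinks. Let $Y\supseteq X$ be their union. We show that $R$ is quiet at stage $t+2$.

Let $u\sim_{t+2}v$ in $V(R)$. If both lie in $Y$, or in the same $U_i$, then $u\sim_{t+3}v$. Otherwise, say $u\in U_1\setminus Y$ and $v\in U_2\setminus Y$. Let $K_u\subseteq U_1$ and $K_v\subseteq U_2$ be their components in $G[V(R)\setminus Y]$.

*The two components meet the same classes of $\pi_{t+1}$.* Let $Y_1,\dots,Y_a$ be the classes of $\pi_{t+1}$ that meet $Y$, and let $C$ be any other class. By (1), some combination $g=h_C-\sum_i\alpha_ih_{Y_i}$ vanishes at one vertex of each $Y_i\cap Y$. The function $g$ is constant on the classes of $\pi_{t+2}$, so it vanishes on all of $Y$, and $g(u)=g(v)$. On $V(R)\setminus Y$ it satisfies $g=\mathbf 1_C+\zeta Ag$. There it is a positively weighted count of the walks to $C$ that avoid $Y$. Thus $K_u$ meets $C$ exactly when $K_v$ does.

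*The region $R^*=(K_u\cup K_v,Y)$ is quiet at stage $t$.* The only pairs to check are $p\in K_u$ and $q\in K_v$ with $p\sim_tq$. Some $q'\in K_v$ satisfies $q'\sim_{t+1}p$. Then $q$ and $q'$ lie in one cell, so $p\sim_{t+1}q$.

The free classes of $R^*$ are those meeting $Y$, so its corank is constant from time $t$ to time $t+3$. By Lemma 1 it is also quiet at stages $t+1$ and $t+2$. Hence $u\sim_{t+3}v$. □

Repeated over logarithmically many levels, the constant factor in Lemma 3 would give only a polynomial bound. When regions control their subregions, the factor is paid once for each value of the corank.

**Lemma 4.** *Consider a family of regions with boundaries of size at most $b$. Each has a height in $\{0,\dots,H\}$ and a possibly empty set of children in the family, which have smaller height and which it controls. Let $F,\mu\ge1$ be integers, and suppose that for every member $R$, every $t\ge t_0$ and every $\nu\ge\mu$:*

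$$\text{if all children of }R\text{ have lag }\nu\text{ from }t,\text{ then }R\text{ has lag }F\nu\text{ from }t.\tag{3}$$

*Then every member has lag $(3(H+1)F)^{b+1}\mu$ from $t_0$.*

*Proof.* Put $\nu_{-1}=\mu$ and $\nu_c=3(H+1)F\nu_{c-1}$. We show by induction on $c$ that a member with corank at most $c$ at a time $t\ge t_0$ has lag $\nu_c$ from $t$. The lemma is the case $c=b$.

Write $\nu=\nu_{c-1}$. Since coranks never increase, it suffices to prove the following by induction on the height $r$ of $R$: if $c_t(R)\le c$, then $R$ is quiet at some stage in $[t,\,t+3(r+1)F\nu)$.

By Lemma 2, every child has corank at most $c$ at time $t+1$. So every child is quiet at some stage in $[t+1,t_1)$, where $t_1=t+1+3rF\nu$.

Suppose that a child later becomes active again at stage $t'$. By Lemma 1 its corank at time $t'+1$ is at most $c-1$. This is impossible for $c=0$. For $c>0$, the induction on $c$ shows that this active interval has length at most $\nu$.

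All children therefore have lag $2\nu$ from $t_1$. By (3), $R$ is quiet at some stage in $[t_1,t_1+2F\nu)$, which lies in the required interval. □

### 3.3 Straight Segments

From now until Section 3.5, $G$ has no $\Lambda_L$ minor, and constants may depend on $L$. Take a lean tree decomposition with bags of size at most $k=k(L)$.

Contract tree edges for which one bag contains the other, leaving at most $n$ nodes. Root the tree, and make it binary by duplicating bags. Both operations preserve leanness. Finally, add a node with an empty bag above the root. The tree has $O(n)$ nodes.

A connected set $T$ of nodes defines a region $R(T)$. Its vertex set is the union of the bags in $T$, and its boundary is the union of the adhesion sets of the edges leaving $T$. Let $T(e)$ be the set of nodes below an edge $e$. For $e'$ below $e$, let $T(e,e')=T(e)\setminus T(e')$. We abbreviate the corresponding regions by $R(e)$ and $R(e,e')$.

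If $T_1$ and $T_2$ are disjoint and adjacent, Lemma 3 applies to $R(T_1\cup T_2)$, $R(T_1)$ and $R(T_2)$, with $X$ the union of the last two boundaries. We call this *gluing*. In every use below, $|X|\le6k$.

Suppose that $|X_e|=|X_{e'}|$. A *linkage* of the segment $(e,e')$ is a set of $|X_e|$ disjoint $X_e$–$X_{e'}$ paths within $V(R(e,e'))$, where one-vertex paths are allowed. It induces a bijection $X_e\to X_{e'}$. The segment is *straight* if it has a linkage and all its linkages induce the same bijection.

**Lemma 5.** *Let $(e,e')$ be straight, and let $T$ be a connected set of nodes, disjoint from $T(e,e')$ and joined to it by $e$ or $e'$. Then $R(T\cup T(e,e'))$ controls $R(T)$.*

*Proof.* The two cases are symmetric, so let the joining edge be $e'$. Put $W=V(R(e,e'))$, and let $M$ be the principal submatrix of $I-\zeta A$ on $W$.

To extend a harmonic function from $R(T)$, we must choose its values on $W\setminus X_{e'}$. All new equations are at vertices of $W\setminus X_e$. So it suffices to show that the square submatrix of $M$ with rows $W\setminus X_e$ and columns $W\setminus X_{e'}$ is invertible.

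Let $\sigma$ be the bijection induced by the linkages. Form $M'$ from $M$ by replacing the row of each $x\in X_e$ with the unit row at $\sigma(x)$. Up to sign, $\det M'$ is the determinant in question.

Consider a permutation of $W$ with a nonzero term in $\det M'$. It sends each $x\in X_e$ to $\sigma(x)$, and every other vertex to itself or to a neighbor. Following it from each vertex of $X_{e'}$ until it first reaches $X_e$ traces a linkage. By straightness, the path from $\sigma(x)$ ends at $x$. Each path with $l$ edges thus closes into a cycle of the permutation, and contributes $(-1)^l(-\zeta)^l=\zeta^l$. Summing over the permutations of the remaining vertices gives

$$\det M'=\sum_{\text{linkages }\mathcal P}\zeta^{|E(\mathcal P)|}\det M[W\setminus V(\mathcal P)].$$

The sum is nonempty, and every term is positive because $M$ is positive definite. □

We now label the tree edges from the top down. For an edge $e'$, let $e$ be the nearest edge above it with $|X_e|\le|X_{e'}|$. If there is none, or if $|X_e|<|X_{e'}|$, put $q(e')=0$. Otherwise $(e,e')$ has a linkage by leanness. Put $q(e')=q(e)$ if it is straight, and $q(e')=q(e)+1$ if it is not. The *level* of $e'$ is the pair $(|X_{e'}|,q(e'))$, and levels are ordered lexicographically.

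**Proposition 1.** *The number $K$ of levels is bounded in terms of $L$. If $e$ lies above $e'$, both have the same level, and all edges between them have higher levels, then $(e,e')$ is straight.*

*Proof.* Lemma A.2 shows that a large value of $q$ yields a $\Lambda_L$ minor. For the second claim, no edge between $e$ and $e'$ has a smaller adhesion set. Along the edges with adhesion sets of the same size, $q$ is nondecreasing from $e$ to $e'$, and hence constant. An edge of that size between them would thus have the same level, so there is none. Therefore $e$ is the edge used to define $q(e')$, and $q(e')=q(e)$ says that the segment is straight. □

### 3.4 The Upper Bound

Number the levels $1,\dots,K$. The next proposition removes them one at a time.

**Proposition 2.** *For $1\le\ell\le K+1$ there is $F_\ell=(\log n)^{O(1)}$ with the following property. Let $T$ be $T(e)$ or $T(e,e')$. Suppose that $T$ is the disjoint union of a connected set of nodes, its core, which contains its top node, and of sets $T(f)$ for $f$ in a set $\mathcal F$ of edges. Suppose that every edge within the core has level at least $\ell$. If every $R(f)$ with $f\in\mathcal F$ has lag $\mu$ from $t_0$, then $R(T)$ has lag $F_\ell\,\mu$ from $t_0$.*

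*Proof.* We use downward induction on $\ell$. For $\ell=K+1$ the core is a single node. Its region has at most $k$ vertices, so it has lag $k$. At most two gluings give the claim.

Let $\ell\le K$, and cut the core into *parts* at its edges of level $\ell$. The parts form a rooted tree. By Proposition 1, any two consecutive cut edges on a downward path form a straight segment.

*Paths of parts.* Take a downward path of parts $Q_1,\dots,Q_r$, and optionally an edge $g$ leaving $Q_r$ downward. Let $T'$ consist of the nodes in or below $Q_1$ that are not below $g$. The *side regions* are the $R(f)$ for all edges $f\ne g$ that leave $Q_1\cup\dots\cup Q_r$ downward. We claim that, for some $F'=O(F_{\ell+1}\log^{2k+1}n)$,

$$\text{if all side regions have lag }\nu\text{ from }t,\text{ then }R(T')\text{ has lag }F'\nu\text{ from }t.\tag{4}$$

Let $e_i$ join $Q_i$ to $Q_{i+1}$. These edges cut $T'$ into $r$ pieces, and the $i$-th piece has core $Q_i$. By induction, the region of each piece has lag $F_{\ell+1}\nu$ from $t$. For $r\le2$, at most one gluing gives (4).

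For $r\ge3$, bisect the interval $[1,r-1]$ repeatedly. This gives a family of regions $R(e_i,e_j)$ of height $O(\log n)$, whose leaves are the middle pieces. Each other member controls its two halves, by repeated use of Lemma 5, and is obtained by gluing them. Lemma 4 applies with $b=2k$, $F=O(1)$ and $\mu=F_{\ell+1}\nu$. Gluing on the first and last pieces proves (4).

*Whole subtrees.* Consider the regions $R(f)$ for the cut edges $f$ with $T(f)\subseteq T$. Give $R(f)$ the height $\lfloor\log_2 N_f\rfloor$, where $N_f$ is the number of parts below $f$. Start at the part just below $f$, and repeatedly move to the child part with the most descendants until there is no child part.

The children of $R(f)$ are the side regions of this path that belong to cut edges. Each has at most $N_f/2$ parts, so it has smaller height. By repeated use of Lemma 5, $R(f)$ controls it. The other side regions belong to $\mathcal F$. So (4) gives hypothesis (3) with $F=F'$. By Lemma 4, all these regions $R(f)$ have lag $F''\mu$ from $t_0$, where $F''=O((F'\log n)^{k+1})$.

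*The set $T$.* If $T=T(e,e')$, apply (4) to the path from the top part to the part just above $e'$, with $g=e'$. If $T=T(e)$, apply it to the top part alone. In both cases every side region has lag $F''\mu$ from $t_0$. So $F_\ell=F'F''$ suffices. □

*Proof of Theorem 1(a).* Apply Proposition 2 to the top edge of the tree, with $\ell=1$, $\mathcal F=\varnothing$, $\mu=1$ and $t_0=0$. The region is $(V(G),\varnothing)$, and it is quiet at some stage $t<F_1$. This means that $\pi_t=\pi_{t+1}$. □

### 3.5 The Crossed Ladder

The lower bound uses a parity gadget, as in Cai et al. (1992) and Grohe (1999).

*Proof of Theorem 1(b).* Write $X_i=\{x_i^0,x_i^1\}$. Let $m_i^{ab}$ subdivide the edge $x_{i-1}^ax_i^b$, and let $M_i$ be the set of these four vertices. Color $m_i^{ab}$ red if $a=b$ and blue otherwise. Give $x_0^0$ a third color and all remaining vertices a fourth.

In the stable coloring, $x_0^0$ is alone in its class. So are, in turn, $m_1^{00},x_1^0,m_2^{00},\dots,x_L^0$. Each of them is the only neighbor of its predecessor that has its color and has not yet been listed. The stable coloring therefore splits $X_L$.

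For $0\le t\le L$, define a partition $\sigma_t$ as follows. The vertices of $X_i$ and $M_i$ with $i\le t$ are singletons. For $i>t$ the classes are $X_i$, the red half of $M_i$ and the blue half of $M_i$. Let $\varphi_i$ equal $(-1)^a$ at $m_i^{ab}$ and zero outside $M_i$. For $t<L$ put

$$E_t=\mathbb K^{\sigma_t}+\langle\varphi_{t+1}\rangle\subseteq\mathbb K^{\sigma_{t+1}}.$$

The matrix $A$ sends the indicator of each class of $\sigma_t$ into $\mathbb K^{\sigma_t}$, except those of $x_t^0$ and $x_t^1$. Their images equal $(\mathbf 1\pm\varphi_{t+1})/2$ on $M_{t+1}$, so they lie in $E_t$. Moreover,

$$A\varphi_{t+1}=2\big(\mathbf 1_{\{x_t^0\}}-\mathbf 1_{\{x_t^1\}}\big),$$

because the contributions to $X_{t+1}$ cancel. Thus $E_t$ is invariant under $A$. It is also invariant under the degree matrix, since degrees are constant on each $X_i$ and each $M_i$.

The input lies in $\mathbb K^{\sigma_0}$. By induction, the features after $t$ layers lie in $\mathbb K^{\sigma_t}$, and layer $t+1$ separates only what $E_t$ separates. Every vector of $E_{L-1}$ is constant on $X_L$, so $L$ layers do not split $X_L$. □

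The same cancellation can occur in a tree, if the tree grows by a constant factor for each layer.

**Proposition 3.** *For $n=4^{L+1}-1$ with $L\ge1$, some colored tree on $n$ vertices needs at least $\frac12\log_2(n+1)$ layers over $\mathcal D$.*

*Proof.* Take the complete binary tree of height $2L+1$, and give each vertex of even height a type $a$ or $b$. The two children of the root have different types. The grandchildren of a vertex of type $a$ form the sibling pairs $(a,a),(b,b)$. Those of a vertex of type $b$ form the pairs $(a,b),(a,b)$. Color the leaves by type and all other vertices alike. The stable coloring determines heights and then, by induction, all types.

Let $\sigma_t$ classify vertices above height $2t$ by their height. It classifies any other vertex by the type of its ancestor at height $2t$ and its position below that ancestor.

For $t<L$, let $E_t$ consist of the $f\in\mathbb K^{\sigma_{t+1}}$ with the following property: for each $i\le2t+2$, the sum of $f$ over the height-$i$ vertices in the subtree of $v$ is the same for all $v$ of height $2t+2$. This space contains $\mathbb K^{\sigma_t}$, because every such $v$ has two grandchildren of each type. Its vectors depend only on the height at heights $2t+2$ and above. The level sums of $Af$ are fixed linear combinations of those of $f$ and of its value at height $2t+3$. Hence $E_t$ is invariant under $A$. It is also invariant under the degree matrix.

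As in the preceding proof, $L$ layers do not separate the children of the root. □

## 4 CONSEQUENCES FOR ARCHITECTURES AND ALGORITHMS

**Corollary 1.** *Fix $k$ and $a$. Polylogarithmically many Katz layers compute the stable coloring on graphs of treewidth at most two, on $k$-outerplanar graphs, and on graphs that enter one of these classes after deleting at most $a$ vertices. Colored planar graphs of treewidth at most three and maximum degree four need linear depth in the worst case.*

*Proof.* The graph $\Lambda_3$ has a $K_4$ minor, so graphs of treewidth two exclude it.

In any plane drawing of $\Lambda_L$, the four-cycle on pairs $i$ and $i+1$, for $2\le i\le L-3$, separates the earlier pairs from the later ones. This is because the two connected sides attach to interleaved vertices of the cycle. So the drawing has $\Omega(L)$ nested disjoint cycles, and the minor-closed class of $k$-outerplanar graphs excludes long crossed ladders.

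A long crossed ladder contains $a+1$ disjoint shorter ones, and deleting $a$ vertices leaves one of their models intact. The last claim is Theorem 1(b). □

**Edge features.** Suppose that edge features are supplied by placing a colored vertex on each edge. Then the dichotomy holds for *every* minor-closed class of underlying graphs. The lower bound is Theorem 1(b). For the upper bound, add an edge within each end pair of $\Lambda_L$. The result is a minor of $\Lambda_{L+2}$ with minimum degree three, and subdividing edges creates no new minors of minimum degree three. So subdivisions of graphs with no $\Lambda_L$ minor have no $\Lambda_{L+2}$ minor.

**Comparing graphs.** Since $\Lambda_L$ is connected, excluding it is preserved by disjoint unions. Polylogarithmic depth and a multiset readout therefore distinguish any two such graphs that 1-WL distinguishes.

**Parallel algorithms.** One stage of walk refinement compares the rows of the vectors $A^l\mathbf 1_C$ for $l<n$, which can be done in $\mathrm{NC}^2$. For fixed $L$, color refinement on graphs with no $\Lambda_L$ minor is therefore in NC. The algorithm never computes a decomposition. On general graphs, color-refinement equivalence is complete for polynomial time (Grohe, 1999).

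## 5 CONCLUSION

On classes closed under minors and subdivision, with arbitrary input colors, global filters either leave the worst-case depth linear or make it at most polylogarithmic. Crossed ladders decide between the two. Without them, harmonic functions extend across segments of a tree decomposition, with boundedly many exceptions between smaller separators, and a single filter passes what is known at a boundary to many smaller regions at once.

The result concerns exact features and unrestricted updates, and the lower bounds use input colors. The exponent given by our proof is large, while Proposition 3 shows only that it is at least one. Whether $O(\log n)$ layers suffice for every excluded crossed ladder remains open.

## A FROM PERMUTED LINKAGES TO CROSSED LADDERS

This appendix proves the bound on $q$ used in Proposition 1.

**Lemma A.1.** *Suppose that a graph has disjoint paths $P$ from $x$ to $y$ and $P'$ from $x'$ to $y'$. Suppose that it also has disjoint paths $Q$ from $x$ to $y'$ and $Q'$ from $x'$ to $y$. Then there are four disjoint connected sets, containing $x,x',y,y'$ respectively, such that each of the first two is adjacent to each of the last two.*

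*Proof.* The hypotheses make the four terminals distinct. We use induction on the number of vertices. Let $z$ follow $x$ on $Q$. If $z\notin P'$, then $z$ is not a terminal. Contracting $xz$ preserves both pairs of paths, after shortening $P$ if it contains $z$, so induction applies.

We may thus assume that $z\in P'$. By symmetry, we may also assume that the successor of $x'$ on $Q'$ lies on $P$. The sets $\{x\}$, $\{x'\}$, $P-x$ and $P'-x'$ are then as required. □

**Lemma A.2.** *There is a number $M=M(k,L)$ such that $q(e)\ge M$ for some tree edge $e$ implies that $G$ has a $\Lambda_L$ minor.*

*Proof. Rails.* By the definition of $q$, there are edges $e_0,\dots,e_r$ on a downward path, with adhesion sets of equal size, such that every segment $(e_{i-1},e_i)$ has a linkage and at least $M$ segments are not straight. Choose a linkage in each segment and concatenate them. This gives at most $k$ disjoint paths, the *rails*, each meeting each segment in a subpath. Every segment that is not straight has another linkage that permutes the rails nontrivially.

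*Disjoint segments.* Two segments can share only boundary vertices, and each boundary has at most $2k$ vertices. By the sunflower lemma (Erdős & Rado, 1960), for large $M$ there is a long subsequence of the non-straight segments whose pairwise intersections all equal one set $Z$. Drop its first and last members.

In each remaining segment, $Z$ lies in both adhesion sets, so its vertices are one-vertex paths in every linkage. Delete $Z$ and discard the rails through it. We obtain pairwise disjoint subgraphs $H_1,H_2,\dots$, traversed in order by the remaining rails. Each $H_i$ has a linkage inducing a permutation $\sigma_i\ne\mathrm{id}$ of these rails.

Let $\Gamma_i$ be the graph on the rails in which two rails are adjacent if $H_i$ has a path between them whose interior avoids all remaining rails. After passing to a further subsequence, we may assume that $\Gamma_i=\Gamma$ and $\sigma_i=\sigma$ for all $i$. For $M$ large enough, at least $Lk^2$ subgraphs remain.

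*Exchanging two tokens.* Put two tokens on distinct rails, and let them trace disjoint paths through the $H_i$. In one $H_i$ they can do any of three things:

- both stay on their rails;
- one slides to an unoccupied rail adjacent in $\Gamma$, while the other stays;
- both move according to $\sigma$.

The permutation $\sigma$ preserves each component of $\Gamma$. Take a component on which it is not the identity. If this component has a cycle or a vertex of degree at least three, two tokens can exchange places by sliding alone. Otherwise it is a path, and $\sigma$ reverses the order of some two of its vertices $a,b$. Applying $\sigma$ and then sliding takes $(a,b)$ to $(b,a)$.

In either case, some pair of rails $a,b$ can be exchanged. A shortest such sequence has at most $k^2$ moves, since it repeats no position.

*The minor.* Group the $H_i$ into $L$ blocks of $k^2$ consecutive subgraphs, and include in each block the rails between its members. The blocks are disjoint. In each block, the entry vertices of rails $a,b$ can be linked to their exit vertices in both ways. Lemma A.1 gives a model of $K_{2,2}$ rooted at these four vertices. Joining the models of consecutive blocks along rails $a$ and $b$ gives a model of $\Lambda_L$. □
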